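# A square-root barrier for all convex regularizers in tensor robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor robust principal component analysis (TRPCA) separates a tensor of low tubal rank from sparse outliers. Convex models are usually regarded as the benchmark for accuracy, and factorized models as cheaper substitutes. We show that convexity itself limits robustness. For a $d_1\times d_2\times d_3$ tensor of tubal rank $r$ with Gaussian factors, no convex regularizer tolerates more than an $O(1/\sqrt{rd_3})$ fraction of outliers per slice. This holds even if the regularizer is intractable, is tailored to the data distribution, and has its weight tuned with knowledge of the truth. It includes matrix robust PCA and extends from the $l_1$-norm to all symmetric convex losses. For sufficiently large frontal slices, the tubal nuclear norm attains the barrier up to one logarithm, whereas a tri-factorized model tolerates a constant fraction. At bounded rank, a nearly linear time algorithm also tolerates a constant fraction, and so beats every convex regularizer by a factor of order $\sqrt{d_3}$.

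## 1 Introduction

Multi-way data such as videos and spectral images often combine low-dimensional structure with gross errors. TRPCA models an observation as

$$\mathcal M=\mathcal L^*+\mathcal S^*\in\mathbb R^{d_1\times d_2\times d_3},\tag{1}$$

where $\mathcal L^*$ has low rank and $\mathcal S^*$ is sparse. The standard approach chooses a convex surrogate $R$ for the rank and solves

$$\min_{\mathcal L}\ R(\mathcal L)+\lambda\|\mathcal M-\mathcal L\|_1.\tag{2}$$

For the tubal rank, the usual choice is the tubal nuclear norm (TNN) [8].

To avoid the full SVDs that TNN requires, Wang, Jin and Yang [16] write $\mathcal L=\mathcal P*\mathcal C*\mathcal Q^\top$ with a small core $\mathcal C$. They prove that their model, TriFac, has the same optimum as the convex model when the convex solution has small tubal rank. From this they infer that factorization gains speed but cannot gain accuracy.

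Their theorem leaves open what happens when the convex solution is wrong. Could a better convex surrogate repair the failure, or can factorization recover tensors that no convex surrogate can? We answer this question for the Gaussian signal model used in the experiments of [16]. Our contributions are as follows.

1. Our main result, Theorem 1, shows that Problem (2) fails at outlier fraction $O(1/\sqrt{rd_3})$ for **every** convex $R$ and every $\lambda$. A single outlier distribution, independent of both $\mathcal L^*$ and $R$, causes the failure.
2. Theorem 2 shows that this rate is sharp up to a logarithm, and is attained by TNN.
3. Theorem 3 shows that a factorized model, and at small rank a fast algorithm, pass the barrier.
4. Theorem 4 extends the barrier to all symmetric convex losses, including group losses.

Section 2 gives notation and related works. Section 3 formulates the models and the algorithm, and Sect. 4 analyzes them. Section 5 treats other losses, and Sect. 6 concludes.

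## 2 Tensor SVD and related works

### 2.1 Notations and tensor SVD

Throughout, $1\le r\le d_1\le d_2$, $N=d_3$ and $\omega=e^{2\pi\mathrm i/N}$. The letters $c,C$ denote positive absolute constants whose values may change. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the matrix spectral norm, and distances are in the Frobenius norm. We write $P_\Omega$ for restriction to an index set $\Omega$.

Frontal slices are indexed by $\mathbb Z_N$. The Fourier slices of $\mathcal X$ are

$$\hat X_k=N^{-1/2}\sum_t\mathcal X(:,:,t)\,\omega^{-kt},\qquad\text{so that}\quad\|\mathcal X\|_F^2=\sum_k\|\hat X_k\|_F^2 .$$

The t-product $\mathcal A*\mathcal B$ has Fourier slices $\sqrt N\hat A_k\hat B_k$, and $\mathcal A^\top$ has Fourier slices $\hat A_k^{\mathsf H}$ [7]. The tubal rank is $\max_k\operatorname{rank}\hat X_k$. We use $\|\mathcal X\|_\star=\sum_k\|\hat X_k\|_*$ for TNN. It differs from the norm in [8] by a factor that can be absorbed into $\lambda$.

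**Definition 1** (*Gaussian model*) The signal is $\mathcal L^*=N^{-1/2}\mathcal A*\mathcal B^\top$, where $\mathcal A\in\mathbb R^{d_1\times r\times N}$ and $\mathcal B\in\mathbb R^{d_2\times r\times N}$ have independent $\mathcal N(0,1)$ entries.

Thus $\hat L_k^*=\hat A_k\hat B_k^{\mathsf H}$. For $0\le k\le N/2$ these factors are independent standard Gaussian matrices. They are real if $k\in\{0,N/2\}$ and complex otherwise. All our theorems concern this model.

**Definition 2** (*Sparsity*) An index set is $\alpha$-sparse if it contains at most a fraction $\alpha$ of each horizontal slice $(i,:,:)$ and of each lateral slice $(:,j,:)$. A tensor is $\alpha$-sparse if its support is.

We use two standard facts (see, e.g., [15]).

- **(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- **(G2)** With probability at least $1-2e^{-u^2}$, the singular values of a real or complex standard Gaussian $d\times r$ matrix, $r\le d$, lie within $C(\sqrt r+u)$ of $\sqrt d$.

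### 2.2 Related works

If outliers have uniformly random locations, convex programs correct a constant fraction of them, for matrices [1] and for tensors [8]. For arbitrary locations, the matrix theory begins with [3] and reaches a fraction of order $1/(\mu r)$ for $\mu$-incoherent matrices [6]. The deterministic TNN guarantee of [12] allows a fraction of order at most $1/(N\sqrt{rd})$ in the Gaussian model with $d_1=d_2=d$. Non-convex methods with guarantees include [10, 17] for matrices and [5] for the tubal rank.

Several limits of convex methods are known. The sample complexity bounds of [9, 11] concern combinations of specified norms. Celentano and Montanari [2] prove a gap in asymptotic risk for convex penalties in linear regression, and Chen et al. [4] prove a lower bound for convex losses in contaminated regression. Traonmilin et al. [13] compare convex regularizers through criteria based on restricted isometry. We know of no earlier barrier of the present kind that applies to all convex regularizers in robust PCA, even for matrices.

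## 3 Convex and factorized models for tensor robust PCA

### 3.1 Model formulation

Call $R:\mathbb R^{d_1\times d_2\times N}\to(-\infty,+\infty]$ *admissible* if all its sublevel sets are closed and convex. This includes every lower semicontinuous convex function. No symmetry or computability is required. The function may depend on the dimensions, on $r$, and on the distributions of signal and outliers, but not on their realizations.

**Definition 3** (*Domination*) A tensor $\mathcal L$ is *dominated* if some $\mathcal L'$ satisfies

$$R(\mathcal L')\le R(\mathcal L)\quad\text{and}\quad\|\mathcal M-\mathcal L'\|_1<\|\mathcal M-\mathcal L\|_1 .$$

A dominated tensor cannot solve Problem (2) with finite objective value for any $\lambda>0$. Nor can it minimize $\|\mathcal M-\mathcal L\|_1$ under any constraint $R(\mathcal L)\le u$. Domination therefore rules out every way of tuning these parameters.

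For comparison, we use the factorization of [16] with a bounded core and explicit sparsity. Let $d_1=d_2=d$ and $\sigma=d/4$. The model is to find $\mathcal L=\mathcal P*\mathcal C*\mathcal Q^\top$, with $\mathcal C\in\mathbb R^{r\times r\times N}$, such that

$$\mathcal P^\top*\mathcal P=\mathcal Q^\top*\mathcal Q=\mathcal I_r,\qquad\max_k\|\hat C_k\|\le18\sigma,\qquad\mathcal M-\mathcal L\text{ is }\alpha\text{-sparse}.\tag{3}$$

The conditions on the factors say exactly that every $\hat L_k$ has rank at most $r$ and spectral norm at most $18\sigma$.

### 3.2 Optimization algorithm

We alternate between the two components, as in [10], and limit the outliers in each slice, as in [17]. Outliers can concentrate their energy in a few frequencies, so unreliable Fourier slices are discarded for one iteration.

**Algorithm 1.** Set $\mathcal L_0=0$. For $t=0,1,\dots$, perform the following steps.

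1. Scan the entries of $\mathcal M-\mathcal L_t$ in order of decreasing modulus. Starting from $\Omega=\emptyset$, add each index for which $\Omega$ remains $\alpha$-sparse. Set $\mathcal S_t=P_\Omega(\mathcal M-\mathcal L_t)$ and $\mathcal X=\mathcal M-\mathcal S_t$.
2. For each $k$, find $Z_k$ of rank at most $r$, with $Z_{-k}=\overline{Z_k}$, such that
$$\|\hat X_k-Z_k\|_F\le2\min_{\operatorname{rank}Z\le r}\|\hat X_k-Z\|_F.$$
3. Let the $k$th Fourier slice of $\mathcal L_{t+1}$ be $Z_k$ if $\|\hat X_k-Z_k\|_F\le\sigma/100$ and $\|Z_k\|\le18\sigma$. Otherwise let it be zero.

*Complexity analysis.* Sorting and FFTs cost $O(d^2N\log(dN))$. In Step 2, projection onto the range of a Gaussian sketch with $2r+1$ columns has expected squared error at most twice the optimal rank-$r$ squared error [14]. Truncating the projection to rank $r$ therefore meets the requirement with probability at least $1/3$, at cost $O(d^2r)$. We keep the best of logarithmically many trials. Up to logarithms, one iteration costs $O(d^2Nr)$.

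## 4 Theoretical analysis

### 4.1 The barrier for convex regularizers

**Theorem 1** (Square-root barrier) *Let $r\le d_1\le d_2$, $d_3\ge1$ and $0<\alpha\le1$. There is a random $\alpha$-sparse tensor $\mathcal S^*$, independent of $\mathcal L^*$, with the following property. For every admissible $R$ and every $\varrho\ge0$, with probability at least*

$$1-\frac C\alpha\left(\frac1{\sqrt{rd_3}}+\frac{\varrho}{\sqrt{d_2}}\right),$$

*every tensor within distance $\varrho$ of $\mathcal L^*$ is dominated. On the same event, this remains true if the nonzero entries of $\mathcal S^*$ are multiplied by arbitrary factors at least one.*

With $\varrho=0$, exact recovery has probability at most $C/(\alpha\sqrt{rd_3})$, however $\lambda$ is chosen. With $d_3=1$, no convex regularizer for matrix robust PCA tolerates more than an $O(1/\sqrt r)$ fraction.

The proof views $\mathcal L^*$ as a sum of about $rN$ independent rank-one components. We first show that one can move in the direction of a fresh component without increasing $R$, after a correction of relative size $1/\sqrt{rN}$. We then average fresh components into a nearly sparse tensor that keeps a fraction of order $\alpha$ of their $l_1$-norm.

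For admissible $R$, write $K(\mathcal L)=\{\mathcal X:R(\mathcal X)\le R(\mathcal L)\}$. This is a closed convex set containing $\mathcal L$.

**Lemma 1** (Ranking lemma) *Suppose that $\Delta_1,\dots,\Delta_n$ satisfy $\|\sum_{i\in I}\Delta_i\|_F^2\le\sum_{i\in I}w_i^2$ for every index set $I$. Then, for every $\mathcal L$ and all $z_i\ge0$,*

$$\sum_{i=1}^n z_i\operatorname{dist}\big(\mathcal L,K(\mathcal L+\Delta_i)\big)\le10\,n^{1/20}\|z\|_5\|w\|_4 .$$

*Proof* Relabel so that $R(\mathcal L+\Delta_i)$ is nondecreasing in $i$. Then $K(\mathcal L+\Delta_j)$ contains $\mathcal L+\Delta_i$ for all $i\le j$, and hence contains their average. Its distance from $\mathcal L$ is at most

$$\frac1j\Big(\sum_{i\le j}w_i^2\Big)^{1/2}\le j^{-3/4}\|w\|_4 .$$

Hölder's inequality gives $\sum_jz_jj^{-3/4}\le\|z\|_5(16n^{1/16})^{4/5}\le10n^{1/20}\|z\|_5$. □

If $N\ge3$, let $\Gamma=\{k\in\mathbb Z:0<k<N/2\}$. For a complex matrix $G$ and $k\in\Gamma$, define the real tensor $[G]_k$ by

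$$[G]_k(:,:,t)=2N^{-1/2}\operatorname{Re}(G\omega^{kt}).$$

If $N\le2$, let $\Gamma=\{0\}$ and $[G]_0(:,:,t)=N^{-1/2}G$ for real $G$. In both cases $|\Gamma|\ge N/4$, $\|[G]_k\|_F\le\sqrt2\|G\|_F$, and tensors belonging to distinct $k\in\Gamma$ are orthogonal.

Let $a,b$ be independent standard Gaussian vectors of lengths $d_1,d_2$, independent of $\mathcal L^*$. They are complex if $N\ge3$ and real otherwise. Put

$$\theta=\frac1{20\sqrt{d_1}},\qquad\delta(\mathcal X)=\operatorname{dist}\big(\mathcal L^*+\mathcal X,K(\mathcal L^*)\big).$$

For each $\mathcal L^*$, the function $\delta$ is convex.

**Proposition 1** *For every admissible $R$,*

$$\frac1{|\Gamma|}\sum_{k\in\Gamma}\mathbb E\,\delta\big(\theta[ab^{\mathsf H}]_k\big)\le C\theta\sqrt{\frac{d_1d_2}{rN}} .$$

*Proof* Let $i=(k,\ell)$ range over the $n=r|\Gamma|$ pairs in $\Gamma\times\{1,\dots,r\}$. Let $a_i,b_i$ be the $\ell$th columns of $\hat A_k,\hat B_k$, and put $\mathcal X_i=[a_ib_i^{\mathsf H}]_k$. The tensors $\mathcal X_i$ and the remainder $\mathcal L^*-\sum_i\mathcal X_i$ are independent. Define $\mathcal X_i'$ in the same way from independent copies $\mathcal A',\mathcal B'$, and set

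$$w_i=\sqrt2\big(\|\hat A_k\|\|\hat B_k\|+\|\hat A_k'\|\|\hat B_k'\|\big).$$

A sum of $j$ matrices $a_ib_i^{\mathsf H}$ at frequency $k$ has Frobenius norm at most $\sqrt j\|\hat A_k\|\|\hat B_k\|$. By orthogonality across frequencies, Lemma 1 applies to $\Delta_i=\mathcal X_i'-\mathcal X_i$ with weights $w_i$. It also applies to $\Delta_i=-\theta\mathcal X_i$ with weights $\theta w_i$. By (G2), $\mathbb Ew_i^4\le C(d_1d_2)^2$.

*Replacing a component.* The pair $(\mathcal L^*,\mathcal L^*+\mathcal X_i'-\mathcal X_i)$ is exchangeable. Lemma 1 with $z_i=1$ therefore gives

$$\sum_i\mathbb E\,\delta(\mathcal X_i'-\mathcal X_i)=\mathbb E\sum_i\operatorname{dist}\big(\mathcal L^*,K(\mathcal L^*+\mathcal X_i'-\mathcal X_i)\big)\le C\sqrt{nd_1d_2},\tag{4}$$

since $\frac1{20}+\frac15+\frac14=\frac12$.

*Enlarging a component.* Let $z_i$ be the density of the law of $a_i/(1-\theta)$ relative to the law of $a_i$, evaluated at $a_i$. Let $q\le2d_1$ be the real dimension of $a_i$, and put $x=1-(1-\theta)^2\le2\theta$. A Gaussian integral gives

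$$\mathbb Ez_i^5=\left(\frac{(1-x)^5}{1-5x}\right)^{q/2}\le(1+20x^2)^{d_1}\le2 .$$

We change variables from $a_i$ to $a_i/(1-\theta)$ in the $i$th term, and then apply Lemma 1 and Hölder's inequality:

$$\sum_i\mathbb E\,\delta\Big(\frac\theta{1-\theta}\mathcal X_i\Big)=\mathbb E\sum_iz_i\operatorname{dist}\big(\mathcal L^*,K(\mathcal L^*-\theta\mathcal X_i)\big)\le C\theta\sqrt{nd_1d_2}.\tag{5}$$

Finally,

$$\theta\mathcal X_i'=\theta(\mathcal X_i'-\mathcal X_i)+(1-\theta)\cdot\frac\theta{1-\theta}\mathcal X_i .$$

Convexity of $\delta$, with (4) and (5), yields $\sum_i\mathbb E\delta(\theta\mathcal X_i')\le C\theta\sqrt{nd_1d_2}$. Divide by $n$ and use $n\ge rN/4$. □

*Proof of Theorem 1* We may assume $\alpha\sqrt{rN}\ge30$, since otherwise the claim is empty for $C\ge30$.

**Step 1: the outliers.** Choose integers $p,m$ and a set $J\subseteq\mathbb Z_N$ as follows.

- *Blocks.* If $\alpha\ge2/d_1$, take $p=\lceil2/\alpha\rceil$, $m=1$ and $J=\mathbb Z_N$.
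- *A burst.* If $\alpha<2/d_1$, take $p=1$, $m=\lceil16/\alpha\rceil$ and $J=\{t:|t|\le\lceil\alpha N/4\rceil\}$, where $|t|$ is the cyclic distance to zero.

In the second case $\alpha r<2$, so $\alpha N>450$. Hence $|J|\le\alpha N$ and $m\le N/16$. In both cases $p\le d_1$ and $mp\le17/\alpha$.

Obtain $G$ from $ab^{\mathsf H}$ by keeping the entries $(i,j)$ with $i\equiv j\pmod p$ and setting the rest to zero. Independently, choose $k_0$ uniformly among the integers for which $k_0+l\in\Gamma$ whenever $|l|<m$. There are at least $|\Gamma|/2$ of these. Define

$$\mathcal H=\sum_{|l|<m}\frac1m\Big(1-\frac{|l|}m\Big)\theta[G]_{k_0+l},\qquad\mathcal S^*=P_J\mathcal H,$$

where $P_J$ keeps the frontal slices in $J$. The tensor $\mathcal S^*$ is $\alpha$-sparse. For blocks, this follows from $\lceil d_j/p\rceil\le2d_j/p\le\alpha d_j$ for $j=1,2$. For a burst, it follows from $|J|\le\alpha N$.

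Expectations $\mathbb E$ will refer to Gaussian $(a,b)$. In particular,

$$\mathbb E\|G\|_1\ge\tfrac12d_1\lfloor d_2/p\rfloor\ge\frac{d_1d_2}{4p}.\tag{6}$$

For the distribution in the theorem, we draw $(a,b)$ with density $\|G\|_1/\mathbb E\|G\|_1$ relative to the Gaussian law. Denote the resulting joint law by $\mathbb P$. It does not involve $R$.

**Step 2: moving by $\mathcal H$ reduces the loss.** We claim that

$$\|P_J\mathcal H\|_1-\|P_{J^c}\mathcal H\|_1\ge\Lambda:=\frac{\theta\sqrt N}{2m}\|G\|_1 .\tag{7}$$

For $N\le2$ the left side is $\theta\sqrt N\|G\|_1$. For $N\ge3$,

$$\mathcal H(:,:,t)=\frac{2\theta}{m\sqrt N}F(t)\operatorname{Re}(G\omega^{k_0t}),\qquad F(t)=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\omega^{lt}.$$

The Fejér kernel $F$ is nonnegative, has sum $N$, and satisfies $F(t)\le N^2/(4m|t|^2)$ for $t\ne0$. Thus $\sum_{t\notin J}F(t)\le N/8$.

Moreover, $\sum_tF(t)\omega^{2k_0t}=0$, because $0<2k_0+l<N$ for $|l|<m$. For every complex vector $v$, it follows that $\sum_tF(t)\|\operatorname{Re}(v\omega^{k_0t})\|_2^2=N\|v\|_2^2/2$. Since $\|\operatorname{Re}(v\omega^{k_0t})\|_2\le\|v\|_2$, we obtain

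$$\Big(\sum_{t\in J}-\sum_{t\notin J}\Big)F(t)\|\operatorname{Re}(v\omega^{k_0t})\|_2\ge\Big(\frac N2-2\cdot\frac N8\Big)\|v\|_2=\frac N4\|v\|_2.\tag{8}$$

Applying (8) to each entry of $G$ proves (7). Consequently,

$$\|\mathcal M-\mathcal L^*-\mathcal H\|_1\le\|\mathcal M-\mathcal L^*\|_1-\Lambda.\tag{9}$$

Enlarging the nonzero entries of $\mathcal S^*$ increases both norms in (9) by the same amount, so (9) persists.

**Step 3: the move stays close to the sublevel set.** Put

$$R_\varrho(\mathcal L)=\min_{\|\mathcal Z\|_F\le\varrho}R(\mathcal L+\mathcal Z).$$

Its sublevel sets are those of $R$ enlarged by a closed ball, so it is admissible. From now on, $\delta$ is defined using $R_\varrho$.

Assign independent random signs to the residue classes modulo $p$, and multiply the coordinates of both $a$ and $b$ by these signs. For fixed signs, the new pair has the same Gaussian law as $(a,b)$. The average of its outer product over the signs is $G$.

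The coefficients of $\theta[G]_{k_0+l}$ in $\mathcal H$ are nonnegative and sum to one. Each $k_0+l$ takes any given value with probability at most $2/|\Gamma|$. Convexity of $\delta$ and Proposition 1 now give

$$\mathbb E\,\delta(\mathcal H)\le C\theta\sqrt{\frac{d_1d_2}{rN}}.\tag{10}$$

**Step 4: domination.** By the definitions of $\delta$ and $R_\varrho$, there is a tensor $\mathcal L'$ with

$$R(\mathcal L')\le R_\varrho(\mathcal L^*),\qquad\|\mathcal L'-\mathcal L^*-\mathcal H\|_F\le\delta(\mathcal H)+\varrho .$$

Suppose $\|\mathcal L-\mathcal L^*\|_F\le\varrho$. Then $R(\mathcal L')\le R(\mathcal L)$, and (9) gives

$$\|\mathcal M-\mathcal L\|_1-\|\mathcal M-\mathcal L'\|_1\ge\Lambda-\sqrt{d_1d_2N}\big(\delta(\mathcal H)+2\varrho\big).$$

Hence all such $\mathcal L$ are dominated outside the event

$$\mathsf B=\Big\{\Lambda\le\sqrt{d_1d_2N}\big(\delta(\mathcal H)+2\varrho\big)\Big\}.$$

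On $\mathsf B$ we have $\|G\|_1\le2m\sqrt{d_1d_2}(\delta(\mathcal H)+2\varrho)/\theta$. By (6) and (10),

$$\mathbb P(\mathsf B)=\frac{\mathbb E[\|G\|_1\mathbf 1_{\mathsf B}]}{\mathbb E\|G\|_1}\le\frac{8mp\,(\mathbb E\delta(\mathcal H)+2\varrho)}{\theta\sqrt{d_1d_2}}\le\frac C\alpha\Big(\frac1{\sqrt{rN}}+\frac\varrho{\sqrt{d_2}}\Big).\tag{11}$$

This completes the proof. □

### 4.2 Near-optimality of TNN among convex regularizers

In the rest of Sect. 4, $d_1=d_2=d\ge3$.

**Theorem 2** (Sharpness) *Suppose that $d\ge C(rd_3)^2\log d$ and*

$$\alpha\le\frac c{\sqrt{rd_3}\,\log d}.$$

*There is a deterministic $\lambda$ such that, with probability at least $1-d^{-9}$, the tensor $\mathcal L^*$ is the unique solution of Problem (2) with $R=\|\cdot\|_\star$ for every $\alpha$-sparse $\mathcal S^*$.*

We first introduce some notation and a lemma. Let $\hat L_k^*=U_k\Sigma_kV_k^{\mathsf H}$ be a skinny SVD. Let $\Pi_U\mathcal X$ and $\Pi_V\mathcal X$ have Fourier slices $U_kU_k^{\mathsf H}\hat X_k$ and $\hat X_kV_kV_k^{\mathsf H}$. The orthogonal projection onto the tangent space $T$ is $P_T=\Pi_U+\Pi_V-\Pi_U\Pi_V$, and we put $P_\perp=I-P_T$.

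The map $\Pi_U$ projects each lateral slice onto

$$\mathsf U=\{y\in\mathbb R^{d\times N}:\hat y_k\in\operatorname{range}\hat A_k\text{ for all }k\}.$$

The map $\Pi_V$ projects each horizontal slice onto a space $\mathsf V$, the image under $t\mapsto-t$ of the analogous space for $\mathcal B$. Let $\|y\|_{[s]}$ be the Euclidean norm of the $s$ entries of $y$ with largest modulus.

**Lemma 2** *Let $d\ge CrN$, $1\le s\le dN$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}-e^{-cd}$, all singular values of all $\hat A_k,\hat B_k$ lie in $[\sqrt d/2,3\sqrt d/2]$, and every unit vector $y\in\mathsf U\cup\mathsf V$ satisfies*

$$\|y\|_{[s]}\le\frac C{\sqrt d}\left(\sqrt{\frac sN\log\frac{edN}s}+\sqrt{rN}+u\right).$$

*Proof* The first assertion follows from (G2) and a union bound. It implies that every unit $y\in\mathsf U$ equals $y(x)=N^{-1/2}\mathcal A*x$ for some $x\in\mathbb R^{r\times1\times N}$ with $\|x\|_F\le2/\sqrt d$.

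For a fixed unit $x$, each entry of $y(x)$ is $\mathcal N(0,1/N)$. For any $v\ge0$,

$$\mathbb E\|y(x)\|_{[s]}^2\le sv+\sum_e\mathbb E\big(y(x)_e^2-v\big)_+\le sv+4de^{-Nv/2}.$$

Taking $v=(2/N)\log(dN/s)$ bounds this by $(4s/N)\log(edN/s)$. By Parseval's identity, $\|y(x)\|_{[s]}$ is 1-Lipschitz in $\mathcal A$. Apply (G1) on a $1/2$-net of the unit sphere with at most $5^{rN}$ points. The supremum over the sphere is at most twice the maximum over the net. The same argument applies to $\mathcal B$. □

*Proof of Theorem 2* Apply Lemma 2 with $s=rN^2$ and $u=5\sqrt{\log d}$. It gives $\|y\|_{[s]}\le\tau\sqrt s$, where $\tau=C\sqrt{\log d/(dN)}$. Thus the following property holds.

**(S)** For every unit $y\in\mathsf U\cup\mathsf V$, the $s$ largest entries have total modulus at most $s\tau$, and all other entries have modulus at most $\tau$.

The projection of the coordinate vector $e_{(i,t)}$ onto $\mathsf U$ has squared norm

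$$\frac1N\sum_k\|U_k(i,:)\|_2^2\le\frac4{dN}\|\mathcal A(i,:,:)\|_F^2\le\nu^2:=\frac{Cr\log d}d,$$

and similarly for $\mathsf V$. By (G1), all these bounds hold together with probability at least $1-d^{-9}$. The assumption on $d$ gives $s\tau\nu\le1/20$ and $s\nu^2\le1/2$. Put

$$\beta=\tau\nu\sqrt N=\frac{C\sqrt r\log d}d,\qquad\lambda=10\beta .$$

Let $\|\mathcal Z\|_{\rm sl}$ be the largest $l_1$-norm of a horizontal or lateral slice. Every tensor $\mathcal Z$ satisfies

$$\begin{aligned}\|\hat Z_k\|&\le\|\mathcal Z\|_{\rm sl}/\sqrt N,\\ \|\Pi_U\mathcal Z\|_\infty,\ \|\Pi_V\mathcal Z\|_\infty&\le\nu\tau\big(\|\mathcal Z\|_{\rm sl}+s\|\mathcal Z\|_\infty\big),\\ \|P_T\mathcal Z\|_\infty&\le3\nu^2\|\mathcal Z\|_{\rm sl}.\end{aligned}\tag{12}$$

The first bound is Schur's test. The second is (S) applied to a projected coordinate vector. For the third, the projectors onto $\mathsf U$ and $\mathsf V$ have entries of modulus at most $\nu^2$, while

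$$|(\Pi_U\Pi_V\mathcal Z)_{ijt}|\le N^{-1/2}\sum_k\|U_k(i,:)\|_2\|\hat Z_k\|\|V_k(j,:)\|_2\le\nu^2\|\mathcal Z\|_{\rm sl}.$$

Fix $\mathcal D\ne0$. Let $\Omega$ be the support of $\mathcal S^*$, let $\mathcal Z=2\lambda\operatorname{sign}(P_\Omega\mathcal D)$, and let $\mathcal O$ have Fourier slices $U_kV_k^{\mathsf H}$. By the subgradient inequality for the nuclear norm and the triangle inequality, moving from $\mathcal L^*$ to $\mathcal L^*+\mathcal D$ increases the objective by at least

$$\|P_\perp\mathcal D\|_\star+\lambda\|\mathcal D\|_1-\langle\mathcal Z-\mathcal O,\mathcal D\rangle.\tag{13}$$

The assumption on $\alpha$ gives $\|\mathcal Z\|_{\rm sl}\le2\lambda\alpha dN\le\sqrt N/2$. Hence $\mathcal X=\mathcal O+\Pi_U\Pi_V\mathcal Z$ has Fourier slices $U_kC_kV_k^{\mathsf H}$ with $\|C_k\|\le2$. Its lateral and horizontal slices lie in $\mathsf U$ and $\mathsf V$ respectively, and have norm at most $2\nu\sqrt N$.

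Let $\mathcal X_1$ be $\mathcal X$ clipped to $[-2\beta,2\beta]$, and put $\mathcal X_2=\mathcal X-\mathcal X_1$. By (S), $\|\mathcal X_2\|_{\rm sl}\le2s\beta\le\sqrt N/10$. Now write

$$\mathcal Z-\mathcal O=P_\perp(\mathcal Z-\mathcal X_2)+\big(\Pi_U\mathcal Z+\Pi_V\mathcal Z-\mathcal X_1-P_T\mathcal X_2\big).$$

By (12), the Fourier slices of the first term have spectral norm at most $0.6$. The entries of the second term have modulus at most $1.5\beta+1.5\beta+2\beta+3\beta<\lambda$. Therefore (13) is positive. □

### 4.3 Factorization passes the barrier

**Theorem 3** (Separation) *The following statements hold.*

*(I) Suppose $d\ge Crd_3$ and $\alpha\le c$. With probability at least $1-3e^{-cd}$, for every $\alpha$-sparse $\mathcal S^*$, the only tensor $\mathcal L$ feasible for Model (3) is $\mathcal L^*$.*

*(II) Suppose $d\ge Cr^2d_3$ and $\alpha\le c/(r\log2r)$. With probability at least $1-3e^{-cd/r}$, for every $\alpha$-sparse $\mathcal S^*$, Algorithm 1 satisfies*

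$$\|\mathcal L_t-\mathcal L^*\|_F\le2^{-t}\|\mathcal L^*\|_F\qquad\text{for all }t\ge0.$$

For example, take $r=1$ and let $d_3$ be a small multiple of $d$. Algorithm 1 then corrects a constant fraction of outliers in nearly linear time, while every convex regularizer fails at a fraction $O(d^{-1/2})$.

The proof needs two lemmas. Write $\|\mathcal X\|_{(\alpha)}$ for the maximum of $\|P_\Omega\mathcal X\|_F$ over $\alpha$-sparse sets $\Omega$.

**Lemma 3** *If $\mathcal S^*$ is $\alpha$-sparse, then $\|\mathcal S^*-\mathcal S_t\|_F\le3\|\mathcal L_t-\mathcal L^*\|_{(\alpha)}$.*

*Proof* Let $\mathcal D=\mathcal L_t-\mathcal L^*$, let $\Omega^*$ be the support of $\mathcal S^*$, and let $\Omega$ be the set chosen in Step 1. Then

$$\mathcal S^*-\mathcal S_t=P_{\Omega\cup\Omega^*}\mathcal D+P_{\Omega^*\setminus\Omega}(\mathcal M-\mathcal L_t).$$

The first term has norm at most $\sqrt2\|\mathcal D\|_{(\alpha)}$.

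Charge each index of $\Omega^*\setminus\Omega$ to one of its two slices that was full when the index was scanned. A full slice contains at least as many indices of $\Omega\setminus\Omega^*$ as of $\Omega^*\setminus\Omega$. The indices charged to it can therefore be matched injectively to earlier indices of $\Omega\setminus\Omega^*$ in that slice, where $\mathcal M-\mathcal L_t=-\mathcal D$. Each index is used at most twice overall. Thus the second term also has norm at most $\sqrt2\|\mathcal D\|_{(\alpha)}$. □

**Lemma 4** *Let $L=U\Sigma V^{\mathsf H}$ have rank $r$ and smallest nonzero singular value at least $\sigma$. Let $\operatorname{rank}Z\le r$, and put $D=Z-L$, $D_\perp=(I-UU^{\mathsf H})D(I-VV^{\mathsf H})$ and $D_T=D-D_\perp$. Then:*

*(i) $\|D_\perp\|_F\le\|Z\|\,\|D_T\|_F/\sigma$.*

*(ii) If $\|D_T\|_F\le\sigma/2$, then $\|D_\perp\|_F\le\|D_T\|_F^2/\sigma$.*

*Proof* Let $\Pi$ be an orthogonal projector of rank $r$ with $\Pi Z=Z$. Since $\Pi$ and $UU^{\mathsf H}$ have equal rank,

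$$\|D_\perp\|_F\le\|Z\|\,\|(I-UU^{\mathsf H})\Pi\|_F=\|Z\|\,\|(I-\Pi)U\|_F.$$

Also $\sigma\|(I-\Pi)U\|_F\le\|(I-\Pi)DV\|_F\le\|D_T\|_F$. This proves (i).

For (ii), write $D$ in blocks using bases that extend $U$ and $V$. The block $\Sigma+D_{11}$ has an inverse of norm at most $2/\sigma$. The rank constraint forces $D_{22}=D_{21}(\Sigma+D_{11})^{-1}D_{12}$. Finally, $2\|D_{21}\|_F\|D_{12}\|_F\le\|D_T\|_F^2$. □

*Proof of Theorem 3* Apply Lemma 2 with $s=\lfloor\alpha dN\rfloor$. If $s=0$, only its first assertion is needed. The nonzero singular values of every $\hat L_k^*$ then lie in $[\sigma,9\sigma]$.

Every $\mathcal X\in T$ is the orthogonal sum of $\Pi_U\mathcal X$ and $\Pi_V(I-\Pi_U)\mathcal X$. Apply the lemma to the lateral slices of the first tensor and the horizontal slices of the second. This gives

$$\|\mathcal X\|_{(\alpha)}\le\varepsilon\|\mathcal X\|_F\quad(\mathcal X\in T),\qquad\varepsilon=C\left(\sqrt{\alpha\log\frac e\alpha}+\frac{\sqrt{rN}+u}{\sqrt d}\right).\tag{14}$$

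By duality, every difference $\mathcal E$ of two $\alpha$-sparse tensors satisfies

$$\|P_T\mathcal E\|_F\le\sqrt2\,\varepsilon\|\mathcal E\|_F.\tag{15}$$

(I) Take $u=c\sqrt d$, with constants chosen so that $\varepsilon\le1/30$. The tensor $\mathcal L^*$ is feasible. If $\mathcal L$ is also feasible, then $\mathcal D=\mathcal L-\mathcal L^*$ is a difference of two $\alpha$-sparse tensors. Lemma 4(i) and (15) give

$$\|\mathcal D\|_F\le19\|P_T\mathcal D\|_F\le27\varepsilon\|\mathcal D\|_F,$$

so $\mathcal D=0$.

(II) Take $u=c\sqrt{d/r}$, with constants chosen so that $\varepsilon\sqrt r\le1/20000$. Put $\mathcal E_t=\mathcal S^*-\mathcal S_t$, so that Step 2 is applied to $\mathcal L^*+\mathcal E_t$. Let $e_k$ and $f_k$ be the Frobenius norms of the $k$th Fourier slices of $\mathcal E_t$ and $P_T\mathcal E_t$. Then

$$\|\hat X_k-Z_k\|_F\le2e_k,\qquad\|Z_k-\hat L_k^*\|_F\le3e_k.$$

Let $D$ be the $k$th Fourier slice of $\mathcal D=\mathcal L_{t+1}-\mathcal L^*$.

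If Step 3 discards the slice, then $e_k>\sigma/200$. In this case $D=-\hat L_k^*$, so $D_\perp=0$ and $\|D\|_F\le1800\sqrt r\,e_k$.

If Step 3 keeps the slice, then $\|D\|_F\le3e_k$ and $\|D_T\|_F\le f_k+\sigma/100$. When $f_k\le\sigma/100$, Lemma 4(ii) gives $\|D_\perp\|_F\le0.06e_k$. Otherwise, Lemma 4(i) gives $\|D_\perp\|_F\le36f_k$.

Summing squares over $k$ and using (15), we obtain

$$\|\mathcal D\|_F\le1800\sqrt r\,\|\mathcal E_t\|_F,\qquad\|P_\perp\mathcal D\|_F\le(0.06+51\varepsilon)\|\mathcal E_t\|_F.$$

Lemma 3 and (14) now yield

$$\|\mathcal E_{t+1}\|_F\le3\big(1800\varepsilon\sqrt r+0.06+51\varepsilon\big)\|\mathcal E_t\|_F\le\tfrac12\|\mathcal E_t\|_F.$$

They also give $\|\mathcal E_0\|_F\le3\varepsilon\|\mathcal L^*\|_F$, since $\mathcal L^*\in T$. Therefore

$$\|\mathcal L_{t+1}-\mathcal L^*\|_F\le5400\varepsilon\sqrt r\,2^{-t}\|\mathcal L^*\|_F\le2^{-t-1}\|\mathcal L^*\|_F.\qquad\square$$

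## 5 Extensions and differences with prior works

### 5.1 Extension to general convex losses

One might try to avoid Theorem 1 by changing the loss. Fix a partition of the indices into *groups*: single entries, fibers along one mode, or slices along one mode. Call a finite convex function $\Phi$ a *symmetric loss* if it depends only on the multiset of Euclidean norms of the groups, and $\Phi(\mathcal S)>\Phi(0)$ for $\mathcal S\ne0$.

Examples include the $l_p$-norms, the Huber loss, sorted $l_1$-norms, and the tube-wise and slice-wise norms of [18, 19], each with any positive weight.

**Theorem 4** (Barrier for symmetric losses) *Let $R$ be proper, lower semicontinuous and convex, and let $0<\alpha\le1$. With probability at least $1-C/(\alpha\sqrt{rd_3})$, there is an $\alpha$-sparse $\mathcal S^*$ such that $\mathcal L^*$ does not minimize*

$$R(\mathcal L)+\Phi(\mathcal M-\mathcal L)$$

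*for any symmetric loss $\Phi$.*

In particular, the loss may be chosen after seeing both $\mathcal L^*$ and $\mathcal S^*$.

*Proof* Use $\mathcal H$, $J$, $\Lambda$ and $\mathsf B$ from the proof of Theorem 1, with $\varrho=0$. Put $\mathcal S=P_J\mathcal H$. Let $I$ be the set of groups $g$ with $\mathcal S_g\ne0$, and let $u_g=\mathcal S_g/\|\mathcal S_g\|_2$. For each bijection $\pi:I\to\{1,\dots,|I|\}$, the tensor $\mathcal S^\pi=\sum_{g\in I}\pi(g)u_g$ is $\alpha$-sparse.

Suppose that for every $\pi$ some symmetric loss $\Phi_\pi$ makes $\mathcal L^*$ optimal when $\mathcal S^*=\mathcal S^\pi$. By (11), it suffices to show that $\mathsf B$ then occurs.

Optimality provides $\mathcal Y^\pi\in\partial R(\mathcal L^*)\cap\partial\Phi_\pi(\mathcal S^\pi)$. By the subgradient inequality, $\mathcal S^\pi$ maximizes $\langle\mathcal Y^\pi,\cdot\rangle$ among tensors with the same multiset of group norms. Rotating within groups and exchanging groups shows that:

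- $\mathcal Y_g^\pi=y_g^\pi u_g$ for $g\in I$, where $y_g^\pi\ge0$ is nondecreasing in $\pi(g)$;
- $\|\mathcal Y_h^\pi\|_2\le\min_{g\in I}y_g^\pi$ for $h\notin I$.

Also $y^\pi\ne0$, since $\langle\mathcal Y^\pi,\mathcal S^\pi\rangle\ge\Phi_\pi(\mathcal S^\pi)-\Phi_\pi(0)>0$.

Some convex combination of the vectors $y^\pi$ is constant. Otherwise, separation would give a vector $w$ with zero sum and $\langle w,y^\pi\rangle>0$ for all $\pi$. Choosing $\pi$ in the order opposite to $w$ would contradict Chebyshev's sum inequality. We thus obtain $\mathcal Y\in\partial R(\mathcal L^*)$ and $\lambda>0$ with

$$\mathcal Y_g=\lambda u_g\quad(g\in I),\qquad\|\mathcal Y_h\|_2\le\lambda\quad(h\notin I).$$

Let $q$ be the size of a group. We claim that $\langle\mathcal Y,\mathcal H\rangle\ge\lambda\Lambda/\sqrt q$.

If $J=\mathbb Z_N$, then $\mathcal H$ vanishes outside the groups in $I$. By (8), the same is true for a burst when the groups are unions of tubes. In these cases

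$$\langle\mathcal Y,\mathcal H\rangle=\lambda\sum_g\|\mathcal S_g\|_2\ge\lambda\|\mathcal S\|_1/\sqrt q,$$

and (7) proves the claim.

In the remaining case each group lies in one frontal slice. Apply (8) to each group $v$ of entries of $G$, and use $\|v\|_2\ge\|v\|_1/\sqrt q$. This proves the claim again.

Finally, $\langle\mathcal Y,\mathcal X-\mathcal L^*\rangle\le0$ for all $\mathcal X\in K(\mathcal L^*)$. Hence

$$\frac{\lambda\Lambda}{\sqrt q}\le\langle\mathcal Y,\mathcal H\rangle\le\|\mathcal Y\|_F\,\delta(\mathcal H)\le\lambda\sqrt{\frac{d_1d_2N}q}\,\delta(\mathcal H),$$

so $\mathsf B$ occurs. □

### 5.2 Differences with prior works

First, we compare with TriFac [16] and TNN-based TRPCA [8].

1. The equivalence theorem of [16] concerns inputs whose convex solution has small tubal rank. Theorems 1 and 3 show that it does not give a general ceiling on the accuracy of factorization. Our model and algorithm differ from TriFac, and we make no claim about its augmented Lagrangian iteration.
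2. The constant outlier fraction in [8] relies on random locations. Theorem 1 shows that no change of convex regularizer can remove this assumption once $rd_3$ is large.

Second, we compare with the lower bounds of [9, 11]. Those arguments use the subdifferentials of specified norms. Ours uses only the convexity and nesting of sublevel sets, through Lemma 1. Its other ingredients are classical: resampling one independent component as in the Efron–Stein inequality, averaging over signs to isolate diagonal blocks, and the Fejér kernel. The proof of Theorem 2 follows the dual certificate approach of [3, 6], with an added clipping step.

## 6 Conclusion

In the Gaussian model, every convex regularizer with a symmetric convex loss fails at an outlier fraction of order $1/\sqrt{rd_3}$. For sufficiently large frontal slices, TNN reaches this limit up to a logarithm, while factorization exceeds it by an unbounded factor.

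The barrier concerns exact and high-accuracy recovery by one program with a fixed regularizer. It does not cover data-dependent reweighting, non-convex post-processing, or relaxations in which $\mathcal M$ enters other than through the loss. Our fast algorithm is proved to pass the barrier only when $d_3\gg r\log^2(2r)$. At larger ranks, we prove the separation for Model (3) without providing an efficient solver.
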